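# The Worst-Case Order of Minimum-Volume Simplexes Enclosing Polynomial, Rational, and Algebraic Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a compact curve that spans $\mathbb R^n$, let $\varrho^n$ be the volume of its smallest enclosing simplex divided by the volume of its convex hull. This paper determines the largest possible $\varrho$, up to absolute constant factors, for polynomial and rational curves of every degree and dimension. Let the degree be at most $n+r$, and put $s=\min(r+1,n)$. The worst case has order $s^{1/2}$ for polynomial curves, and order $(ns)^{1/4}$ for rational curves without poles on their parameter interval. The second upper bound also holds for compact arcs of irreducible real algebraic curves of degree at most $n+r$, whatever their genus, and for curves in weak Chebyshev spaces of dimension $n+r+1$ that contain the constants. In particular, for degree $n$ in $\mathbb R^n$, allowing a denominator changes the worst case from a constant to $n^{1/4}$. The constants are not optimized.

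## 1. Introduction

Intersection tests and trajectory planners often replace a curve by a simplex that contains it. The part of the simplex outside the convex hull of the curve causes false alarms and excludes valid trajectories. Tordesillas and How [1] introduced the MINVO basis to minimize this waste for polynomial curves of degree $n$ in $\mathbb R^n$. They obtained numerical global optimality for $n\le3$, and large improvements over the Bernstein basis in higher degrees.

A comparison between bases does not tell us how much waste is unavoidable. Moreover, many curves have degree larger than their dimension, have denominators, or are given implicitly. Such curves are not affine images of one model curve, so no single optimization problem covers them. The bound for general convex bodies allows a loss of order $\sqrt n$ per dimension [2].

We determine how much of that loss can be avoided when the degree is known. The contributions are the following, with $s=\min(r+1,n)$:

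- **Rational and algebraic curves.** Every compact arc of an irreducible real algebraic curve of degree at most $n+r$ that spans $\mathbb R^n$ has an enclosing simplex with loss $O((ns)^{1/4})$ per dimension. Rational curves attain this order for all $n\ge2$ and $r\ge0$.
- **Polynomial curves.** For polynomial curves of degree at most $n+r$, the worst loss per dimension has order $s^{1/2}$.
- **Other curves.** The bound $O((ns)^{1/4})$ holds in weak Chebyshev spaces of dimension $n+r+1$ that contain the constants. For polytopes inscribed in convex curves, the worst loss has order $n^{1/4}$.
- **A projection theorem.** All the upper bounds follow from one estimate for projections of convex bodies that carry many localized nonnegative affine functions (Theorem 2).

## 2. Related work

Herron [3] studied small enclosing simplexes for quadratics and cubics. The closest work to ours is [1], which expresses the polynomial problem with $r=0$ as the maximization of a determinant over nonnegative partitions of unity. We use the same correspondence. The rational curves treated in [1] are perspective projections from a vertex of the MINVO simplex. When the degree exceeds the dimension, [1] gives polyhedra with more vertices, without an optimality guarantee.

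Klee [4] found a necessary condition for an enclosing simplex to be minimal. Galicer, Merzbacher and Pinasco [2] proved the bound $O(\sqrt n)$ for all convex bodies, an order attained by the ball. To our knowledge, no smaller order has been published for the general rational or algebraic curves considered here.

Convex hulls of curves have been studied through moment theory [5], volume formulas [6], and semidefinite representations [7]. Our nonnegative functions are versions of the classical Fejér and Christoffel kernels. Counting the nodes of a quadrature on an algebraic curve is also standard (see, e.g., [8]). The selection rule in Section 5.2 is Cover's universal portfolio [9], with the homothety argument of Blum and Kalai [10].

## 3. Preliminaries

### 3.1. Notation and Definitions

| Symbol | Meaning |
|---|---|
| $c,\ C$ | Positive absolute constants, which may change between occurrences |
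| $K,\ Q$ | Convex bodies (compact, with nonempty interior) |
| $\mathcal A(K)$ | Affine functions on $K$ |
| $\mathcal A_+(K)$ | Affine functions that are nonnegative on $K$ |
| $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ | Singular values of $A$ |
| $T_i$ | Chebyshev polynomial, $T_i(\cos\theta)=\cos i\theta$ |

> **Enclosure ratio.** For $K\subset\mathbb R^n$,
> $$\varrho(K):=\min\Big\{\big(\operatorname{vol}S/\operatorname{vol}K\big)^{1/n}:\ S\supset K\text{ is a simplex}\Big\}.$$
> For a curve $\Gamma$, we put $\varrho(\Gamma):=\varrho(\operatorname{conv}\Gamma)$.

All curves are assumed not to lie in a hyperplane. The ratio $\varrho$ is affinely invariant, and it is continuous on convex bodies in the Hausdorff metric.

> **Rational curve of degree at most $d$.** The image of a compact interval under $(P_1/W,\dots,P_n/W)$, where all the polynomials have degree at most $d$ and $W>0$ on the interval. The curve is **polynomial** if $W=1$.

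> **Algebraic piece of degree at most $n+r$.** Let $X$ be a smooth, geometrically irreducible, projective curve over $\mathbb R$. Let $\gamma=(\gamma_1,\dots,\gamma_n)$ consist of real rational functions on $X$ whose least common pole divisor $D$ has degree at most $n+r$. Let $\Omega\subset X(\mathbb R)$ contain no pole, and be a union of some connected components of $X(\mathbb R)$ and at most $r+1$ nondegenerate closed arcs. The piece is $\gamma(\Omega)$.

Rational curves correspond to $X=\mathbb P^1$. An irreducible algebraic curve in $\mathbb R^n$ is covered by taking $X$ to be its normalization, and its arcs are always understood in this sense.

### 3.2. Standard Facts

**(F1)** (Kiefer and Wolfowitz [11].) Every convex body $Q\subset\mathbb R^{M-1}$ carries a positive measure $\nu$ of mass $M$ such that $\max_Q|f|\le\|f\|_{L^2(\nu)}$ for all $f\in\mathcal A(Q)$.

**(F2)** (Rogers and Shephard [12].) For $K\subset\mathbb R^n$, $\operatorname{vol}(K-K)\le4^n\operatorname{vol}K$. If $\psi$ is an orthogonal projection of rank $\ell$, then
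$$\operatorname{vol}_\ell(\psi K)\operatorname{vol}_{n-\ell}(K\cap\ker\psi)\le\binom n\ell\operatorname{vol}K .$$

**(F3)** (Dvoretzky and Rogers [13].) If the unit ball is the largest ellipsoid in a symmetric convex body $B\subset\mathbb R^\ell$, there are vectors $u_1,\dots,u_\ell$ with $|\langle u_i,\cdot\rangle|\le1$ on $B$ and $|\det(u_i)|\ge(\ell!/\ell^\ell)^{1/2}\ge e^{-\ell/2}$.

**(F4)** A simplex in $\mathbb R^n$ that contains an ellipsoid with semiaxes $\beta_1,\dots,\beta_n$ has volume at least $n^n\beta_1\cdots\beta_n/n!$ (see [2, Example 3.2]).

**(F5)** ([14, Section 3.3].) We have $\sigma_{a+b-1}(AB)\le\sigma_a(A)\sigma_b(B)$. If $\operatorname{rank}B\le j<k$, then $\sigma_{k-j}(A-B)\ge\sigma_k(A)$.

## 4. Problem definition

> **Problem 1.** Given $n$ and $r$, find the supremum of $\varrho(\Gamma)$ over the polynomial, rational, or algebraic curves $\Gamma\subset\mathbb R^n$ of degree at most $n+r$.

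The following theorem solves Problem 1 up to absolute constant factors.

> **Theorem 1.** Let $n\ge2$, $r\ge0$, and $s=\min(r+1,n)$.
>
> **(a)** Every polynomial curve $\Gamma\subset\mathbb R^n$ of degree at most $n+r$ satisfies $\varrho(\Gamma)\le C\sqrt s$. Some such curve satisfies $\varrho(\Gamma)\ge\sqrt s/87$.
>
> **(b)** Every algebraic piece $\Gamma\subset\mathbb R^n$ of degree at most $n+r$ satisfies $\varrho(\Gamma)\le C(ns)^{1/4}$. Some rational curve of degree at most $n+r$ satisfies $\varrho(\Gamma)\ge(ns)^{1/4}/24$.
>
> **Proof:** The upper bounds are proved in Section 6, and the lower bounds in Appendices B and C. $\square$

## 5. Reduction to nonnegative functions

### 5.1. From Functions to Simplexes

The first lemma allows us to construct only some of the barycentric coordinates of a simplex. Each missing coordinate costs a factor of order $\sqrt n$.

> **Lemma 1.** Let $K\subset\mathbb R^n$ and $1\le k\le n+1$. Suppose that $g_1,\dots,g_k\in\mathcal A_+(K)$ satisfy $\sum_i g_i\le1$ on $K$, and that $\Delta:=|\det(g_i(y_j))|>0$ for some $y_1,\dots,y_k\in K$. Then
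> $$\varrho(K)^n\le C^n\,n^{(n+1-k)/2}/\Delta .$$

**Proof.** For a list $h$ of $n+1$ affine functions, let $[h]$ be the absolute determinant of their coefficient matrix. If $h_i\in\mathcal A_+(K)$, $\sum h_i=1$ and $[h]>0$, then the inequalities $h_i\ge0$ define a simplex of volume $1/(n![h])$ that contains $K$.

The condition $\sum h_i\le1$ on $K$ is enough to obtain a simplex of at most this volume. Indeed, write $1=\sum c_ih_i$. Evaluation at a point of $K$ shows that some $c_i\ge1$. Replacing that $h_i$ by $1-\sum_{j\ne i}h_j$ multiplies $[h]$ by $c_i$.

Put $\ell=n+1-k$. Choose affine coordinates in which the $y_j$ are $0,e_1,\dots,e_{k-1}$, and let $\psi$ project onto the last $\ell$ coordinates. We may assume that the largest ellipsoid in $\psi K-\psi K$ is the unit ball. With the vectors of (F3), set $f_i=\langle u_i,\psi(\cdot)\rangle$. These functions vanish at the $y_j$ and satisfy $|f_i|\le1$ on $K$. Hence $[g,f]\ge e^{-\ell/2}\Delta$.

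Since $f_i=\frac12(1+f_i)-\frac12(1-f_i)$, multilinearity gives a choice of signs with $[g,1\pm f]\ge[g,f]$. The functions $g_i/2$ and $(1\pm f_i)/(4n)$ are nonnegative on $K$ and have sum at most $1$. Thus some simplex $S\supset K$ satisfies
$$n!\operatorname{vol}S\le2^k(4n)^\ell e^{\ell/2}/\Delta .$$
On the other hand, (F2) gives
$$n!\operatorname{vol}K\ge\ell!\operatorname{vol}_\ell(\psi K)\ge\ell!\,4^{-\ell}\ell^{-\ell/2}.$$
Divide, and use $n^\ell/\ell!\le e^n$. When $\ell=0$, the same argument applies without the $f_i$. $\square$

Taking $k=1$ and $g_1=1$ recovers the bound of [2]:
$$\varrho(K)\le C\sqrt n. \tag{1}$$

### 5.2. Controlling the Sum

Our functions will be normalized at one point each. A suitable choice of these points controls their sum everywhere.

> **Lemma 2.** Let $\Phi$ be a compact convex set of dimension $p$. In each round $l=1,\dots,L$, we choose $y_l$ in the relative interior of $\Phi$ and then receive an affine function $a_l\ge0$ on $\Phi$ with $a_l(y_l)=1$. The points can be chosen so that, for some $y^*\in\Phi$, the numbers $\theta_l=1/a_l(y^*)$ are finite and satisfy
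> $$\sum_l\theta_la_l\le L\ \text{ on }\Phi,\qquad \prod_l\theta_l\ge\binom{L+p}{p}^{-1}.$$

**Proof.** The case $p=0$ is trivial. Otherwise, let $y_l$ be the barycenter of $\Phi$ for the density $\prod_{i<l}a_i$. By induction, $F=\prod_{l\le L}a_l$ has mean $1$ on $\Phi$.

Let $y^*$ maximize $F$. For $0\le\tau\le1$, we have $F\ge(1-\tau)^LF(y^*)$ on $y^*+\tau(\Phi-y^*)$, a set of relative volume $\tau^p$. Therefore
$$1\ge F(y^*)\int_0^1(1-\tau)^Lp\,\tau^{p-1}\,d\tau=F(y^*)\binom{L+p}{p}^{-1}.$$
This proves the product bound. The sum bound is the first-order optimality condition for $\log F$ at $y^*$. $\square$

### 5.3. Localized Bodies and Their Projections

> **Localized body.** A convex body $Q\subset\mathbb R^{M-1}$ is **$k$-localized**, where $0\le k\le M$, if it carries a positive measure $\nu$ of mass at most $2M$ with the following properties. Norms and distances are taken in $L^2(\nu)$.
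>
> 1. $\max_Q|f|\le\|f\|$ for every $f\in\mathcal A(Q)$.
> 2. For every $y\in\operatorname{int}Q$ and every subspace $G\subset\mathcal A(Q)$ of dimension $j<k$, some nonzero $h\in\mathcal A_+(Q)$ satisfies
> $$\operatorname{dist}(h,G)\ge\frac1{12}\Big(\frac{k-j}{M}\Big)^3M\,h(y).$$

For $h\in\mathcal A_+(Q)$, property 1 gives $\|h\|^2\le\|h\|\int h\,d\nu$, and so
$$\|h\|\le\int h\,d\nu . \tag{2}$$

> **Theorem 2.** Let $0\le p<n$, let $Q\subset\mathbb R^{n+p}$ be $k$-localized, and let $\pi:\mathbb R^{n+p}\to\mathbb R^n$ be an affine surjection. Then
> $$\varrho(\pi Q)\le C\sqrt n\,\Big(\frac{p+1}{n}\Big)^{k/(2n)}.$$
>
> **Proof:** See Appendix A. $\square$

In other words, each localized direction costs a factor $\sqrt{p+1}$ in volume, and each remaining direction costs $\sqrt n$. The next lemma verifies localization from approximate interpolation.

> **Lemma 3.** Let $Q\subset\mathbb R^{M-1}$. Suppose that for every $x$ in a dense subset of $Q$ there are $m\le M$ points $z_l\in Q$, weights $w_l\ge0$ with $\sum w_l\le1$, and functions $h_1,\dots,h_m\in\mathcal A_+(Q)$ with $h_i(x)\le1$, such that the matrix $B=(w_lh_i(z_l))_{i,l}$ satisfies $\sigma_k(B)\ge1/2$. Then $Q$ is $k$-localized.

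**Proof.** Take $\nu$ from (F1). Given $y$ and $G$ of dimension $j<k$, choose $x$ in the dense set and in $(y+Q)/2$. Then $h_i(y)\le2$.

In orthonormal coordinates, write $B=HE^T$. The rows of $H$ are the $h_i$, and row $l$ of $E$ is $w_l$ times evaluation at $z_l$. Evaluations have norm at most $1$, so the singular values of $E$ sum to at most $1$.

Let $H'$ be obtained by projecting the rows of $H$ onto $G^\perp$. Put $\delta=\max_i\operatorname{dist}(h_i,G)$ and $a=\lceil(k-j)/2\rceil$. By (F5),
$$\frac12\le\sigma_{2a-1}(H'E^T)\le\sigma_a(H')\,\sigma_a(E)\le\delta\sqrt{\frac Ma}\cdot\frac1a .$$
Thus $\delta\ge\frac M6\big(\frac{k-j}M\big)^{3/2}$, which implies property 2. $\square$

## 6. Results

If $r\ge n-1$, then $s=n$, and both upper bounds in Theorem 1 follow from (1). In this section we therefore assume $r\le n-2$, so that $s=r+1$.

### 6.1. Polynomial Curves

Put $M=n+r+1$ and
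$$Q=\operatorname{conv}\{(T_1(t),\dots,T_{M-1}(t)):t\in[-1,1]\}.$$
The hull of every polynomial curve of degree at most $n+r$ is an affine image of $Q$. We show that $Q$ is $M$-localized. Theorem 2, with $p=r$ and $k=M\ge n$, then gives $\varrho\le C\sqrt s$.

Identify $\mathcal A(Q)$ with the polynomials of degree less than $M$. Let $d\mu=dt/(\pi\sqrt{1-t^2})$ and $\nu=2M\mu$. Property 1 follows from the Cauchy–Schwarz inequality in the basis $T_i$.

For $u\in[-1,1]$, consider the symmetrized Fejér kernel
$$h_u(t)=1+2\sum_{i=1}^{M-1}\Big(1-\frac iM\Big)T_i(u)T_i(t)\ \ge0 .$$
As an integral operator on $L^2(\mu)$, its nonzero eigenvalues are $1-i/M$ for $0\le i<M$. Hence, if $\dim G=j$,
$$\int\operatorname{dist}(h_u,G)^2\,d\mu(u)\ge2M\sum_{i=j}^{M-1}\Big(1-\frac iM\Big)^2\ge\frac{2(M-j)^3}{3M}.$$
By (2), $\operatorname{dist}(h_u,G)\le2M$. It follows that
$$\int\operatorname{dist}(h_u,G)\,d\mu(u)\ge\frac M3\Big(\frac{M-j}M\Big)^3 .$$
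Since $\int h_u(y)\,d\mu(u)=1$ for every $y\in Q$, some $h_u$ satisfies property 2. $\square$

### 6.2. Rational and Algebraic Curves

For a real divisor $Z$ on $X$, let $\mathcal L(Z)$ be the space of real rational functions $\phi$ with $\operatorname{div}\phi+Z\ge0$, including $0$. Let $g_X$ be the genus. For effective $Z$, we use the following consequences of the Riemann–Roch and Clifford theorems [15, Chapter IV]:
$$\deg Z-g_X+1\le\dim\mathcal L(Z)\le\deg Z+1, \tag{3}$$
and the left inequality is an equality whenever $\dim\mathcal L(Z)>\frac12\deg Z+1$.

**Lifting.** The space $\mathcal L(D)$ contains the independent functions $1,\gamma_1,\dots,\gamma_n$, and $\deg D<2n$. Therefore
$$M:=\dim\mathcal L(D)=\deg D-g_X+1\ge n+1 .$$
It follows that $g_X\le r$ and $p:=M-n-1\le r$.

Extend $\gamma$ to a map $\tilde\gamma:\Omega\to\mathbb R^{M-1}$ whose coordinates, together with $1$, form a basis of $\mathcal L(D)$. Since $\Omega$ is infinite, $Q=\operatorname{conv}\tilde\gamma(\Omega)$ is a convex body, and $\mathcal A(Q)=\mathcal L(D)$. This body projects onto $\operatorname{conv}\Gamma$.

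Put $k=\lceil n/2\rceil-6r-3$. If $k\le0$, then $s\ge n/12$ and (1) suffices. Assume $k\ge1$. We verify the hypothesis of Lemma 3.

**A function with many double zeros.** Convex combinations of $\kappa$ points of the curve depend smoothly on $2\kappa-1$ parameters. Thus almost every $x\in\operatorname{int}Q$ needs at least $M/2$ points in any such representation. Fix one of these $x$, and fix $t_0\in\Omega$.

The ray from $\tilde\gamma(t_0)$ through $x$ leaves $Q$ at a boundary point $b$. Choose a nonzero $\lambda\in\mathcal A_+(Q)$ with $\lambda(b)=0$. Since $\lambda(x)>0$, we have $\lambda(t_0)>0$. The point $b$ is a convex combination of points of the curve at which $\lambda$ vanishes. Hence $x$ is a convex combination, with positive weights, of $\tilde\gamma(t_0)$ and at least $M/2-1$ distinct such points.

At most $2r+2$ of these zeros are endpoints of arcs. Let $t_1,\dots,t_m$ be the others, and let $w_1,\dots,w_m$ be their weights. Since $\lambda\ge0$ on both sides of $t_i$, it vanishes there to an even order $2d_i$. We have
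$$\lceil n/2\rceil-2r-3\le m\le\tfrac12\deg D\le M .$$

**Removing the zeros.** Let $Z=\sum_id_it_i$. For $\phi\in\mathcal L(Z)$, the function $\phi^2\lambda$ belongs to $\mathcal L(D)$ and is nonnegative on $\Omega$. Choose a real-analytic square root $\lambda_i^{1/2}$ of $\lambda$ near each $t_i$, and define a linear map
$$\xi:\mathcal L(Z)\to\mathbb R^m,\qquad\xi_i(\phi)=\sqrt{w_i}\,\big(\phi\,\lambda_i^{1/2}\big)(t_i).$$
Its kernel is $\mathcal L(Z-\sum_it_i)$, which contains the constants. By (3), its image has codimension at most $g_X$.

Subtracting a constant, we can impose $\phi(t_0)=0$ without changing $\xi(\phi)$. Then $\phi^2\lambda$ vanishes at $t_0$ and at the endpoint zeros of $\lambda$. Its value at $x$, as an affine function, is therefore $|\xi(\phi)|^2$.

Let $P=I-R$ be the orthogonal projection of $\mathbb R^m$ onto the image of $\xi$. Choose $\phi_i$ with $\phi_i(t_0)=0$ and $\xi(\phi_i)=Pe_i$, and put $h_i=\phi_i^2\lambda$. Then
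$$h_i(x)=P_{ii}\le1,\qquad w_lh_i(t_l)=P_{il}^2 .$$
Writing $\circ$ for the entrywise product, the Schur product theorem gives
$$P\circ P=I-2\operatorname{diag}(R)+R\circ R\ \succeq\ I-2\operatorname{diag}(R).$$
Since $\operatorname{tr}R\le g_X$, at most $4g_X$ diagonal entries of $R$ exceed $1/4$. Thus $P\circ P$ has at least $m-4g_X\ge k$ eigenvalues that are at least $1/2$. By Lemma 3, $Q$ is $k$-localized.

**Conclusion.** We have $p+1\le s\le n$ and $k\ge n/2-6s$. Theorem 2 and the inequality $(n/s)^s\le e^n$ give
$$\varrho(\Gamma)\le C\sqrt n\,(s/n)^{1/4}(n/s)^{3s/n}\le Ce^3(ns)^{1/4}.\qquad\square$$

## 7. The bound applied to other curves

A $d$-dimensional space of continuous functions on a compact interval is a **weak Chebyshev space** if none of its members changes sign more than $d-1$ times. Examples include continuous spline spaces with arbitrary knots, and their NURBS versions with positive denominators.

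> **Theorem 3.** Let $n\ge2$. Suppose that the constant $1$ and the coordinates of $\Gamma\subset\mathbb R^n$ belong to a weak Chebyshev space of dimension $n+r+1$. Then $\varrho(\Gamma)\le C(ns)^{1/4}$, where $s=\min(r+1,n)$. This order is sharp.

**Proof.** Sharpness follows from the rational curves in Theorem 1(b). For the upper bound, (1) allows us to assume $r\le n-2$.

Use a basis of the space to lift $\Gamma$ to $\mathbb R^{n+r}$. If $n+r$ is odd, append a segment in a new coordinate direction. Then $\Gamma$ is the projection of a curve $\tilde\gamma$ in $\mathbb R^{2m}$, with $2m\le n+r+1$, along which every affine function changes sign at most $2m$ times.

Choose increasing parameters $\tau_1,\dots,\tau_J$ whose images affinely span $\mathbb R^{2m}$, and define
$$\tilde\gamma_\varepsilon(t)=\frac{\sum_i\tilde\gamma(\tau_i)\,e^{-(t-i)^2/\varepsilon}}{\sum_ie^{-(t-i)^2/\varepsilon}},\qquad t\in[1,J].$$
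Descartes' rule of signs, applied in the variable $e^{2t/\varepsilon}$, shows that a nonzero affine function has at most $2m$ zeros on this curve, counting multiplicities. For fine samples and small $\varepsilon$, its hull $Q$ is arbitrarily close to the hull of $\tilde\gamma$. By continuity of $\varrho$, it suffices to treat the projection of $Q$.

By the theorem on principal representations [5, Chapter II], every $x\in\operatorname{int}Q$ is a convex combination
$$x=\sum_{i=0}^mw_i\tilde\gamma_\varepsilon(t_i),\qquad w_i>0,\qquad 1=t_0<t_1<\dots<t_m<J .$$
Choose a nonzero affine function $h_0$ with double zeros at $t_1,\dots,t_m$. For $i\ge1$, choose a nonzero $h_i$ with zeros at both endpoints and double zeros at the interior nodes other than $t_i$.

Each function has $2m$ prescribed zeros and therefore no others. We can thus normalize it so that $h_i\ge0$ and $h_i(t_i)=1/w_i$. Then $h_i(x)=1$, and the matrix in Lemma 3 is the identity. Hence $Q$ is $(m+1)$-localized. Apply Theorem 2 with $k=m+1\ge n/2$ and $p=2m-n\le r+1$. $\square$

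## 8. Final Remarks

### 8.1. Cyclic Polytopes

A curve in $\mathbb R^n$ is *convex* if every hyperplane meets it in at most $n$ points. The polytopes inscribed in such a curve are cyclic. The polygon through their vertices satisfies Theorem 3 with $r=0$, so they have $\varrho\le Cn^{1/4}$. Fine samples of the curves in Appendix C with $r=0$ show that this order is attained.

### 8.2. The Largest Curve in a Given Simplex

The second problem of [1] prescribes the simplex and maximizes the hull of the curve. By affine invariance, every $n$-simplex contains an affine copy of $\Gamma$ whose hull fills the fraction $\varrho(\Gamma)^{-n}$ of it, and no larger copy. Theorems 1 and 3 therefore also bound this fraction.

### 8.3. Why Is the Number of Arcs Restricted?

Restrict the degree-$n$ curve $(\eta/(t-j))_{j=1}^n$ to the $n+1$ arcs of $[0,n+1]$ on which $|t-j|\ge\eta$ for all $j$. As $\eta\to0$, its hull tends to the standard cross-polytope, for which (F4) gives $\varrho\ge\sqrt n/2$. Thus Theorem 1(b) does not extend to arbitrary compact subsets of an algebraic curve.

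## 9. Conclusions and Future Work

For curves of degree at most $n+r$ in $\mathbb R^n$, the worst enclosure ratio has order $s^{1/2}$ in the polynomial case and $(ns)^{1/4}$ in the rational case. Algebraic pieces of higher genus do not increase the second order. These results do not identify the exact MINVO basis, and the constants are too large to replace the computations of [1] in low degrees. The following questions remain:

- Does $\varrho\le C(ns)^{1/4}$ hold for every connected curve that meets each hyperplane at most $n+r$ times?
- For rational curves of degree $n$, does $n^{-1/4}\sup\varrho$ converge, and to what value?
- What are the corresponding exponents for rational surface patches?

## Appendix A. Proof of Theorem 2

Put $K=\pi Q$, $M=n+p+1\le2n$, $L=4(p+1)$, and $k'=k-L$. Identify $\mathcal A(K)$ with a subspace $U\subset\mathcal A(Q)$ of codimension $p$, equipped with the norm of $L^2(\nu)$. Since $(n/(p+1))^{p+1}\le e^n$, it suffices to prove
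$$\varrho(K)^n\le C^nn^{n/2}\Big(\frac{p+1}n\Big)^{k'/2}. \tag{4}$$
For $k'\le0$, this follows from (1). Assume $k'\ge1$.

**Step 1: one function on the projection.** Let $x\in\operatorname{int}K$, let $G\subset U$ have dimension $j<k'$, and put $\epsilon=(k'-j)/M$. We claim that some nonzero $g\in\mathcal A_+(K)$ satisfies
$$\operatorname{dist}(g,G)\ge c\,\epsilon^6L^{-1/2}M\,g(x). \tag{5}$$

Let $\Phi=Q\cap\pi^{-1}(x)$, which has dimension $p$. For $y\in\Phi$, define
$$\Lambda_y(h)=Mh(y)+\int h\,d\nu .$$
By (2), the barycenter of $\nu$ is interior to $Q$. Thus $\Lambda_y$ is evaluation at an interior point, multiplied by a positive number that is at most $3M$. Put $\delta=\epsilon^3/36$. By localization, for every $y\in\Phi$ and every subspace $G'$ of dimension less than $j+L$, there is $h\in\mathcal A_+(Q)$ with
$$\Lambda_y(h)=1,\qquad\operatorname{dist}(h,G')\ge\delta .$$
By (2), this function also satisfies $\|h\|\le1$.

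Apply Lemma 2 on $\Phi$ for $L$ rounds. In round $l$, choose $h_l$ as above for $y=y_l$ and $G'=G+\operatorname{span}(h_1,\dots,h_{l-1})$. Return the function $a_l(y)=\frac12(1+\Lambda_y(h_l))$. The resulting weights satisfy
$$0<\theta_l\le2,\qquad\prod_l\theta_l\ge4^{-L},\qquad M\sum_l\theta_lh_l\le2L\ \text{ on }\Phi .$$
The maximum of $\sum_l\theta_lh_l$ over a fiber of $\pi|_Q$ is a concave function on $K$. Take an affine majorant $g_0\in U$ that touches it at the interior point $x$. Then
$$g_0\ge\sum_l\theta_lh_l\ \text{ on }Q,\qquad Mg_0(x)\le2L. \tag{6}$$

Define $A:\mathbb R^L\to G^\perp\subset\mathcal A(Q)$ by letting $Ae_l$ be the projection of $\theta_lh_l$. Gram–Schmidt orthogonalization and the norm bounds give
$$\prod_{i=1}^L\sigma_i(A)\ge(\delta/4)^L,\qquad\sum_{i=1}^L\sigma_i(A)^2\le4L .$$
By the arithmetic–geometric mean inequality, the product of the first $L/2$ singular values is at most $8^{L/4}$. Consequently,
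$$\sigma_{L/2}(A)\ge\frac{(\delta/4)^2}{\sqrt8}\ge\frac{\delta^2}{46}.$$

In the span of the first $L/2$ right singular vectors, consider the vectors $u$ for which
$$f:=\sum_lu_l\theta_lh_l\in U .$$
They form a subspace of dimension at least $L/2-p\ge L/4$. A vertex $u$ of the intersection of this subspace with $[-1,1]^L$ has at least $L/4$ coordinates equal to $\pm1$. For this $u$,
$$\operatorname{dist}(f,G)\ge\delta^2\sqrt L/92,\qquad |f|\le g_0\ \text{ on }K .$$
Both $g_0+f$ and $g_0-f$ belong to $\mathcal A_+(K)$. At least one of them, say $g$, is as far from $G$ as $f$ is. By (6), $Mg(x)\le4L$. This proves (5).

**Step 2: many functions with bounded sum.** Apply Lemma 2 on $K$ for $k'$ rounds. In round $j+1$, let $G$ be the span of the previous functions. Return the function from (5), normalized to equal $1$ at the chosen point.

The functions $g_l=\theta_la_l/k'$ are nonnegative and have sum at most $1$ on $K$. Since $k'\le\min(M,n+1)$, their Gram matrix satisfies
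$$\sqrt{\det\operatorname{Gram}(g)}\ \ge\ 4^{-n-1}\prod_{j=0}^{k'-1}\Big[c\Big(\frac{k'-j}M\Big)^6L^{-1/2}\Big]\ \ge\ c^nL^{-k'/2}.$$
Here we used $k'!/M^{k'}\ge e^{-M}$. The integral Cauchy–Binet formula gives
$$\det\operatorname{Gram}(g)=\frac1{k'!}\int\det\big(g_i(y_l)\big)^2\,d\nu^{\otimes k'}\le e^{2M}\max_{y_1,\dots,y_{k'}\in K}\det\big(g_i(y_l)\big)^2 .$$
Lemma 1 therefore applies with $k'$ functions and $\Delta\ge c^nL^{-k'/2}$. This gives (4). $\square$

## Appendix B. Lower bound for polynomial curves

Let $K$ be the hull of $\gamma=(T_s,T_{s+1},\dots,T_{s+n-1})$ on $[-1,1]$. The degree of this curve is at most $n+r$ and less than $2n$. The origin is its mean under $\mu$, and is interior to $K$.

**An inscribed ball.** Suppose that $1+2\langle a,\cdot\rangle\ge0$ on $K$. Then
$$\Big(1+2\sum_{j=s}^{s+n-1}a_j\cos j\theta\Big)\frac{d\theta}{2\pi}$$
is a probability measure on the circle whose Fourier coefficients of orders $1,\dots,s-1$ vanish. Any $s$ consecutive exponentials $e^{\mathrm ij\theta}$ are orthonormal for this measure. Bessel's inequality, applied to the function $1$, gives $\sum a_j^2\le1$ on every block of $s$ consecutive indices.

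Hence $|a|^2\le\lceil n/s\rceil\le2n/s$. It follows that $K$ contains the ball about the origin of radius $\beta=\frac12\sqrt{s/(2n)}$.

**The volume.** By the Ehlich–Zeller inequality [16], the maximum modulus on $[-1,1]$ of a polynomial of degree at most $2n$ is at most $\sqrt2$ times its maximum modulus at the $4n$ zeros $t_i$ of $T_{4n}$. Thus
$$K\subset\sqrt2\,\operatorname{conv}\{\pm\gamma(t_i)\}.$$
This polytope has at most $8n$ vertices, each of norm at most $\sqrt{2n}$. It is covered by the simplexes spanned by the origin and $n$ vertices. Hadamard's inequality gives
$$n!\operatorname{vol}K\le\binom{8n}n(2n)^{n/2}\le\big(8e\sqrt{2n}\big)^n .$$
By (F4),
$$\varrho(K)\ge\frac{n\beta}{8e\sqrt{2n}}=\frac{\sqrt s}{32e}\ge\frac{\sqrt s}{87}.\qquad\square$$

## Appendix C. Lower bound for rational curves

Put $m=\lfloor n/2\rfloor$, $q=\min(r+1,m)\ge s/3$, and $d=3n/q$. Use coordinates $(u_j,v_j)_{j=1}^m$, with one more coordinate $z$ if $n$ is odd. When $n$ is even, omit $z$ everywhere below.

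Split the pairs into $q$ nonempty blocks of sizes $m_i\le\lceil m/q\rceil$, and assign $z$ to the first block. Block $i$ then has dimension $n_i\le2m/q+3\le d$.

**The limiting body.** In the coordinate space of block $i$, let $B_i$ be the convex hull of the circles $u_j^2+v_j^2=v_j$, each lying in its own coordinate plane. For $i=1$, include also the segment $0\le z\le1$. Up to closure,
$$B_i=\Big\{v_j>0,\ z\ge0,\ \ \sum_j\Big(\frac{u_j^2}{v_j}+v_j\Big)+z\le1\Big\},$$
where $z$ occurs only for $i=1$.

For a convex body $B\subset\mathbb R^\ell$ that contains the origin and has gauge $\|\cdot\|_B$, we have $\int e^{-\|x\|_B}dx=\ell!\operatorname{vol}B$. Gauges add when we take the hull of such bodies in complementary coordinate spaces. Each disc has area $\pi/4$, so $n_i!\operatorname{vol}B_i=(\pi/2)^{m_i}$.

Let $\beta=1/(6d)$, and let $b_i$ be the point of block $i$ with all $u$-coordinates $0$ and all other coordinates $2\beta$. Consider the ellipsoid centered at $b_i$ with semiaxes $\beta\sqrt{3d}$ in the $u$-directions and $\beta$ in the others. On this ellipsoid, $v_j,z\in[\beta,3\beta]$, and
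$$\sum_jv_j+z\le3\beta d=\tfrac12,\qquad\sum_j\frac{u_j^2}{v_j}\le3\beta d=\tfrac12 .$$
It is therefore contained in $B_i$.

Set $K=\operatorname{conv}\bigcup_i(B_i-b_i)$. The gauge formula gives $n!\operatorname{vol}K=(\pi/2)^m$. By the Cauchy–Schwarz inequality, $K$ contains the ellipsoid whose semiaxes are all those above, divided by $\sqrt q$. By (F4),
$$\varrho(K)^n\ge\Big(\frac{n\beta}{\sqrt q}\Big)^n(3d)^{m/2}\Big(\frac2\pi\Big)^m\ge\Big(\frac{\sqrt q}{18}\Big)^nd^{(n-1)/4}.$$
Since $d\le3n\le3^n$, we have $d^{(n-1)/4}\ge(n/q)^{n/4}$. Hence
$$\varrho(K)\ge\frac{(nq)^{1/4}}{18}>\frac{(ns)^{1/4}}{24}. \tag{7}$$

**Approximation by a rational curve.** Fix a small $\eta>0$. For $j$ in block $i$, put
$$y_j(t)=\frac{t\eta^{2i}/j-1}{\eta},\qquad u_j(t)=\frac{y_j(t)}{1+y_j(t)^2},\qquad v_j(t)=\frac1{1+y_j(t)^2}.$$
Put also $z(t)=1/(1+t)$, $\chi_0=1$, $\chi_q=0$, and $\chi_i(t)=t/(t+\eta^{-2i-1})$ for $1\le i<q$. Define
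$$\gamma_\eta(t)=\big(u(t),v(t),z(t)\big)-\sum_{i=1}^q\big(\chi_{i-1}(t)-\chi_i(t)\big)\,b_i,\qquad 0\le t\le\eta^{-2q-1}.$$
The coordinates have a common denominator of degree $n+q-1\le n+r$ that is positive for $t\ge0$. The numerators have at most this degree.

As $\eta\to0$, the components of $\gamma_\eta$ vary on separated ranges of $t$:

- The coordinate $z$ decreases from $1$ to $0$ at scale $t\asymp1$, where the translation tends to $-b_1$.
- The pair $(u_j,v_j)$ traverses its circle at $t=j\eta^{-2i}(1+O(\eta))$, where the translation tends to $-b_i$. Away from that range it tends to $0$.
- The function $\chi_i$ increases from $0$ to $1$ at scale $t\asymp\eta^{-2i-1}$, which moves the curve from $-b_i$ to $-b_{i+1}$.

The curve therefore converges in the Hausdorff metric to the union of the translated circles, the translated $z$-segment, and the segments $[-b_i,-b_{i+1}]$. The hull of this union is $K$. By (7) and continuity, $\varrho(\gamma_\eta)\ge(ns)^{1/4}/24$ for small $\eta$. $\square$
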